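# Causal Contextual Bandits with an Unknown Shared Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Madhavan, Maiti, Sinha and Barman (2024) study a causal bandit in which a first intervention leads to one of $k$ contexts and a second acts on one of $n$ variables. When the causal graphs are known, their simple regret is governed by a parameter $\lambda$ that can be $O(k)$, against $nk$ for an unstructured bandit. We ask how much of this gain remains when all contexts share one graph that the learner does not know. We show that the price is the number $E$ of edges.

We consider mechanisms with boundedly many inputs and probabilities bounded away from zero. For deterministic transitions and large $T$, the minimax regret is $\sqrt{(\lambda+\min\{E,nk\})/T}$. This holds up to logarithms and a factor $n^\eta$, where $\eta$ can be made arbitrarily small by the choice of the class constants. Thus a sparse graph is paid for only once, while a dense graph can erase almost the whole causal gain. The lower bound uses Ruzsa–Szemerédi graphs, and its graph term holds even if all observational distributions are known. The upper bound needs neither faithfulness nor a minimum edge strength.

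## 1 Introduction

In a causal bandit, one observation can inform the learner about many interventions (Lattimore et al., 2016). If every variable takes each value with reasonable probability given its parents, then adjusting for the parents evaluates all atomic interventions from the same passive data.

Madhavan et al. (2024) carry this idea to problems in which the learner's first action determines the distribution of a context. Their algorithm ConvExplore has simple regret
$$\widetilde O\left(\sqrt{\max\{\lambda,m_0/p_+\}/T}\right),$$
where the second term accounts for learning the transitions. They prove an $\Omega(\sqrt{\lambda/T})$ lower bound for deterministic transitions. On well-observed instances $\lambda=O(k)$, so the number of variables enters this rate only through a logarithm.

Adjustment requires the graph, and their model supplies one for every context. It is natural to hope that this assumption is nearly unnecessary if the contexts share their graph. A single model on $n$ variables is determined by $O(n)$ interventional distributions, and what is learned in one context can be reused in the others. This suggests a bound with $\lambda+n$ in place of $\lambda$.

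We show that this hope is correct for sparse graphs and fails by almost a factor of $n$ for dense ones.

**Motivating Example:** An advertiser serves $k$ user segments. The features of a page influence one another in directions fixed by the platform's rendering pipeline, which the advertiser cannot inspect. Which influences are active, and how strongly, depends on the segment. Can experiments on a few segments license passive evaluation on all the others?

### 1.1 Our Contributions

**1.** We prove a lower bound of order $n^{-\eta}\sqrt{(k+\min\{E,nk\})/T}$ on instances with $\lambda=O(k)$ and no hidden variables (Theorem 2). Two inputs per mechanism suffice. For $k=n$, the regret rises from $\widetilde O(\sqrt{n/T})$ with the graph to $\Omega(n^{1-\eta}/\sqrt T)$ without it. The latter is essentially the rate of uniform exploration.

**2.** We give an algorithm with regret $\widetilde O(\sqrt{(\lambda+E/p_+)/T})$ for every known transition matrix, after a polynomial burn-in (Theorem 1). Passive data either certify its current adjustments or identify a constant number of variables on which intervening must reveal a new edge.

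**3.** These bounds nearly match for deterministic transitions, for all $n$, $k$ and $E$ (Corollary 1). This is also the family on which Madhavan et al. establish tightness.

### 1.2 Additional Related Work

| Setting | Reference |
|---|---|
| Known graph, one context | Lattimore et al. (2016); Maiti et al. (2022) |
| Known graphs, several contexts | Subramanian & Ravindran (2022); Madhavan et al. (2024) |
| Context selection with unstructured arms | Shahverdikondori et al. (2026) |
| Unknown graph, one context | Lu et al. (2021); Konobeev et al. (2023); Feng et al. (2023); Shahverdikondori et al. (2025) |
| Unknown graph shared by several contexts | This paper |

Lu et al. (2021) obtain cumulative regret polylogarithmic in $n$ on unknown trees of small degree. They assume faithfulness and minimum effect sizes, and prove $\Omega(\sqrt{nT})$ lower bounds without the latter. Konobeev et al. (2023) search for the reward's parent without recovering the graph. Feng et al. (2023) treat unknown skeletons, including pure exploration with atomic interventions. The lower bounds of Shahverdikondori et al. (2025) arise from unknown reward parents and persist when the remaining graph is known.

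These results concern one context. Independent copies of a hard instance do not answer our question, since the copies must fit into one acyclic graph on the same $n$ variables. Addanki & Kasiviswanathan (2021) share interventions among entities with similar graphs, but their goal is graph recovery.

Several of our tools are borrowed. Reversing an arc while preserving the joint distribution is classical (Shachter, 1986; Chickering, 1995). Our induced matchings are products of those that Ruzsa & Szemerédi (1978) built from the sets of Behrend (1946). Such graphs have a history in lower bounds, for instance in property testing (Fischer et al., 2002). Our parity circuit is the usual upward and downward pass on a tree. The algorithm uses minimum-distance estimates in the style of Yatracos (1985), and products of residuals as in the independence test of Shah & Peters (2020).

## 2 Notations and Preliminaries

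**Interaction:** In each of $T$ rounds the learner chooses a start intervention $a$ from a finite set and reaches context $i\in[k]$ with probability $P_{a,i}$. It then chooses $do()$ or some $do(X_j=x)$. It observes all variables $X_1,\dots,X_n$ and a reward $R\in\{0,1\}$. We take $n\ge2$ and encode the variables by $\pm1$.

**Transitions:** The matrix $P$ is known and every context is reachable. Its least positive entry is $p_+$. We call $P$ *deterministic* if $p_+=1$. For $k\le n+1$, the start state in the lower bound of Madhavan et al. realizes such a matrix.

**The Shared Graph:** An instance belongs to $\mathcal I(n,k,E,d,m)$ if there is a DAG $G$ on $[n]$, with at most $E$ edges, such that the following hold in every context $i$.

1. The variables are generated in a topological order of $G$. Given the earlier variables, $X_j$ has mean $\phi^i_j(X)$, a function of at most $d$ of its parents in $G$.
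2. We have $|\phi_j^i|\le1-2/m$. That is, each value has conditional probability at least $1/m$.
3. The mean of $R$ given $X$ is an arbitrary function of $X$ and $i$.

Edges into the reward are not counted. Mechanisms in different contexts need not be related. The learner knows $n,k,E,d,m$, but not $G$. We assume $1\le E\le n^2$ and treat $d\ge1$ and $m\ge2$ as constants.

**The Parameter $\lambda$:** Madhavan et al. define
$$\lambda=\min_f\max_a\Big(\sum_iP_{a,i}\sqrt{m_i/(P^\top f)_i}\Big)^2,$$
where $f$ ranges over distributions on start interventions and $m_i$ is the observational threshold of context $i$. Condition 2 gives $2\le m_i\le m$. Let $f^*$ be a minimizer when every $m_i$ is replaced by 1, and put $q^*=P^\top f^*$. Then
$$\max_a\sum_iP_{a,i}/\sqrt{q_i^*}\le\sqrt\lambda. \tag{1}$$
For deterministic $P$, we have $\lambda=\sum_im_i=\Theta(k)$.

**Simple Regret:** A policy $\pi$ specifies a start intervention and one intervention per context. Its expected reward is $\mu(\pi)$. A learner that returns $\widehat\pi$ has $\mathrm{Regret}_T=\max_\pi\mu(\pi)-\mathbb E\,\mu(\widehat\pi)$.

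**Two Elementary Facts:** Within a fixed context we drop the superscript $i$ and write $\mathbb E$ for expectation under $do()$. The norm $\|\cdot\|$ is the supremum norm.

By condition 2, any assignment to $t$ non-intervened variables has probability at least $m^{-t}$. So every function $u$ of those variables satisfies
$$\|u\|\le m^t\,\mathbb E|u|, \tag{2}$$
and the same holds under an intervention on another variable.

The truncated factorization gives, for every function $u$ of $(X,R)$,
$$\mathbb E\big[u\,\mathbf 1\{X_j=x\}\big]=\mathbb E_{do(X_j=x)}\big[u\,(1+x\phi_j)/2\big]. \tag{3}$$

## 3 Main Algorithm and its Analysis

The algorithm maintains one graph $H$ of confirmed edges for all contexts. In each context it fits a mean function $g_j$ for $X_j$, using only parents in $H$. Define the residuals
$$\xi_j=(X_j-g_j)/2\in[-1,1],\qquad \xi_A=\prod_{j\in A}\xi_j .$$

A **check** is a pair $(A,h)$ such that:

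- $A\subseteq[n]$ and $1\le|A|\le2d+1$;
- $\|h\|\le1$, and $h$ depends on at most $2d$ variables, each a strict $H$-ancestor of some member of $A$.

Let $\widehat{\mathbb E}$ denote the average over the passive sample of context $i$. The check **fails** there if
$$|\widehat{\mathbb E}[h\,\xi_A]|>(C_1+1)\varepsilon_i,\qquad C_1=100\,d\,m^{4d}.$$
Appendix A specifies the accuracies $\varepsilon_i$, the frequency vector $f$, and the subroutines Fit and Probe.

> **Algorithm 1: CheckExplore**
>
> 1. For $T/2$ rounds, draw the start intervention from $f$ and perform $do()$ in the context reached.
> 2. Let $H$ be empty. Run Fit for every context and variable.
> 3. While some check $(A,h)$ fails in some context $i$:
>    - for each $j\in A$, run Probe$(i,j)$ and add to $H$ an edge into $j$ from every returned variable;
>    - run Fit again for every context and variable.
> 4. In each context, estimate the reward of $do()$ by $\widehat{\mathbb E}R$, and that of $do(X_j=x)$ by $\widehat{\mathbb E}\big[2R\,\mathbf 1\{X_j=x\}/(1+xg_j)\big]$.
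> 5. Return a policy that is optimal for $P$ and these estimates.

An ordinary failure of conditional independence could be caused by a missing edge far from the variables tested. A failed check is more informative. Whichever member of $A$ comes last in the true order must itself have an unconfirmed parent. The main work in the analysis is the converse: if no check fails, then every fitted mechanism is accurate.

**Theorem 1.** There is a constant $C=C(d,m)$ such that, whenever
$$T\ge C\,n(k+E)\log(nT)/p_+, \tag{4}$$
CheckExplore satisfies, on every instance in $\mathcal I(n,k,E,d,m)$,
$$\mathrm{Regret}_T\le C\sqrt{\Big(\lambda+\frac E{p_+}\Big)\frac{\log(nT)}T}.$$
If $G$ is given to the learner, the term $E/p_+$ can be omitted from this bound.

The proof is in Appendices B and C.

## 4 Analysis of the Lower Bound

One probe finds all the significant parents that a variable has in one context. Charging a probe to every edge may therefore look wasteful. The next theorem shows that it is essentially unavoidable.

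**Theorem 2.** For every $\eta\in(0,1]$ there are an integer $r\ge2$ and a constant $c>0$ with the following property. Let $(d,m)$ be either $(2,4r)$ or $(r,4)$, and let $P$ be deterministic. For all $n,k,E,T$ and every algorithm, some instance in $\mathcal I(n,k,E,d,m)$ has
$$\mathrm{Regret}_T\ge c\,n^{-\eta}\min\left\{1,\sqrt{\frac{k+\min\{E,nk\}}T}\right\}.$$

The instances responsible for the term $\min\{E,nk\}$ have identical reward mechanisms and identical observational distributions. Each differs from one reference instance in two mechanisms of a single context.

In each context the reward measures the parity of many coins $Y$. For each coin, a circuit supplies a variable $V$ correlated with the parity of the *other* coins. A decoy $W$ is a noisy copy of $YV$. Reversing the arc $Y\to W$ leaves the observational distribution unchanged, but makes $W$ the only useful variable to intervene on. Only interventions on that $Y$ or that $W$ can detect the reversal.

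The obstacle is that the contexts share their variables. If the other contexts create a directed path from $Y$ to $W$, the reversal is excluded by acyclicity. We therefore arrange the pairs $(Y,W)$ of each context as an induced matching, and give the matchings a product structure that the circuit respects. A forbidden path then yields a three-term progression in a progression-free set. Appendix D has the proof.

**Corollary 1.** For $\eta,d,m,P$ as in Theorem 2 and $T$ satisfying (4), the minimax regret over $\mathcal I(n,k,E,d,m)$ lies between
$$c'\,n^{-\eta}\sqrt{\frac{k+\min\{E,nk\}}T}\qquad\text{and}\qquad C'\sqrt{\frac{(k+\min\{E,nk\})\log(nT)}T},$$
where $c',C'>0$ depend only on $\eta$.

*Proof.* The lower bound is Theorem 2. If $E\le nk$, the upper bound is Theorem 1 with $\lambda=O(k)$. Otherwise, sample all $k(2n+1)$ context–intervention pairs equally often and apply Hoeffding's inequality. ∎

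## 5 Conclusions

The known-graph assumption of Madhavan et al. can be replaced by a shared-graph assumption, at an additive cost proportional to the number of edges. For deterministic transitions this cost is nearly optimal until it reaches the cost of ignoring causality altogether.

Three questions remain open. We do not know whether the factor $n^\eta$ is necessary, whether the burn-in (4) can be shortened, or whether $E/p_+$ can be replaced by $E$ for stochastic transitions. Our upper bound also assumes known transitions and no hidden variables. For the lower bound, these restrictions only strengthen the result.

## A Algorithms in Detail

**Sample sizes.** We may assume that $T$ is even. For each context $i$, fix a start intervention $a_i$ with $P_{a_i,i}\ge p_+$. Let $f$ be the equal mixture of $f^*$ and the uniform distribution on the list $a_1,\dots,a_k$. Then $q=P^\top f$ satisfies $q_i\ge\max\{q_i^*/2,\ p_+/(2k)\}$. Set
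$$t_i=\left\lfloor\frac T4\min\Big\{q_i,\frac{p_+}{(2d+1)E}\Big\}\right\rfloor,\qquad \varepsilon_i=\sqrt{\frac{C_0\log(nT)}{t_i}},$$
with $C_0=C_0(d)$ chosen in Appendix C. The passive sample of context $i$ consists of its first $t_i$ visits. Taking $C$ large in (4) makes every $\varepsilon_i\sqrt n$ smaller than any prescribed constant.

**Probe$(i,j)$.** Play $a_i$ until $t_i$ samples of $do(X_j=1)$ have been collected in context $i$. If this probe has been run before, reuse its samples. Write $\widehat{\mathbb E}_j$ for their average. Choose $\psi$ to minimize
$$\max_h\big|\widehat{\mathbb E}_j[h(1+\psi)]-\widehat{\mathbb E}[h(1+X_j)]\big|.$$
Here $\psi$ and $h$ have norm at most 1 and do not involve $X_j$. They depend on at most $d$ and $2d$ variables, respectively. Return every variable whose flip changes $\psi$, at some point, by more than $16m^{2d}\varepsilon_i$.

**Fit$(i,j)$.** Choose $g_j$ to minimize $\max_h|\widehat{\mathbb E}[h(X_j-g_j)]|$. Here $g_j$ depends on at most $d$ of the $H$-parents of $j$, and $\|g_j\|\le1-2/m$. The function $h$ depends on at most $2d$ of those parents, and $\|h\|\le1$.

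The algorithm returns an arbitrary policy if a passive sample is incomplete, the budget runs out, or an iteration of Step 3 adds no edge.

It suffices throughout to consider $\pm1$-valued $h$. For each choice of input variables, the minimizations are then linear programs. Hence Steps 2–5 take polynomial time for fixed $d$.

## B Proof of Theorem 1

Imagine drawing in advance, for each context $i$, the $t_i$ samples of $do()$ and the $t_i$ samples of each $do(X_j=1)$. Attach an independent uniform $\omega\in[0,1]$ to every round of the second half. Couple the transitions so that the targeted context is reached whenever $\omega\le p_+$.

**Definition 1.** Put $s_0=(2d+1)(d+2)$. The *good event* is the intersection of the following events.

| Event | Condition |
|---|---|
| $\mathcal E_1$ | In every pre-drawn sample of every context $i$, each function $u$ of at most $s_0$ of $X_1,\dots,X_n,R$ has average within $\varepsilon_i\lVert u\rVert$ of its mean. |
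| $\mathcal E_2$ | Step 1 visits every context $i$ at least $t_i$ times. |
| $\mathcal E_3$ | At least $Tp_+/4$ rounds of the second half have $\omega\le p_+$. |

Every function averaged by the algorithm involves at most $s_0$ variables. The event $\mathcal E_1$ is uniform over functions, so it also covers those chosen from the data.

For the rest of this appendix, assume the good event and fix a topological order of $G$. Within one context we write $\varepsilon=\varepsilon_i$.

### B.1 A failed check reveals an edge

**Lemma 1.** Probe$(i,j)$ returns only parents of $j$ in $G$. Flipping any variable that it does not return changes $\phi_j$ by at most $32m^{2d}\varepsilon$.

*Proof.* Write $\mathbb E_j$ for expectation under $do(X_j=1)$. By (3), $\mathbb E[h(1+X_j)]=\mathbb E_j[h(1+\phi_j)]$. So the quantity inside the probe's maximum is within $4\varepsilon$ of $|\mathbb E_j[h(\psi-\phi_j)]|$.

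Since $\phi_j$ is feasible, the minimizer satisfies $|\mathbb E_j[h(\psi-\phi_j)]|\le8\varepsilon$ for every allowed $h$. Taking $h=\operatorname{sign}(\psi-\phi_j)$ and using (2) gives $\|\psi-\phi_j\|\le8m^{2d}\varepsilon$.

Thus the effects of any flip on $\psi$ and on $\phi_j$ differ by at most $16m^{2d}\varepsilon$. Both claims follow. ∎

**Lemma 2.** Let $H\subseteq G$. Suppose that flipping any variable other than an $H$-parent of $j$ changes $\phi_j$ by at most $32m^{2d}\varepsilon$. Then $\|g_j-\phi_j\|\le C_1\varepsilon$.

*Proof.* Obtain $\bar\phi$ from $\phi_j$ by fixing to 1 every input that is not an $H$-parent. Then $\bar\phi$ is feasible for Fit, and $\|\bar\phi-\phi_j\|\le\beta:=32dm^{2d}\varepsilon$.

All $H$-parents precede $j$. Hence $\mathbb E[h(X_j-g)]=\mathbb E[h(\phi_j-g)]$ for all feasible $g$ and $h$, and the empirical version has error at most $2\varepsilon$. Comparing the minimizer with $\bar\phi$ gives $|\mathbb E[h(\phi_j-g_j)]|\le\beta+4\varepsilon$.

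Take $h=\operatorname{sign}(\bar\phi-g_j)$ to get $\mathbb E|\bar\phi-g_j|\le2\beta+4\varepsilon$. By (2),
$$\|g_j-\phi_j\|\le\beta+m^{2d}(2\beta+4\varepsilon)\le C_1\varepsilon.\qquad∎$$

**Lemma 3.** The graph $H$ remains a subgraph of $G$, and every iteration of Step 3 adds an edge. The loop ends within the budget, with no check failing.

*Proof.* The inclusion follows from Lemma 1.

Let $(A,h)$ fail, and let $j$ be the last member of $A$. All variables in $h$, in $g_j$ and in $\xi_{A\setminus\{j\}}$ precede $j$. Therefore
$$|\mathbb E[h\xi_A]|=\tfrac12\big|\mathbb E[h\,\xi_{A\setminus\{j\}}(\phi_j-g_j)]\big|\le\|\phi_j-g_j\|.$$
If Probe$(i,j)$ returned no new parent, Lemmas 1 and 2 would bound the right side by $C_1\varepsilon$. The empirical value would then be at most $(C_1+1)\varepsilon$, contradicting failure.

So there are at most $E$ iterations. They need at most $(2d+1)E\max_it_i\le Tp_+/4$ visits to targeted contexts, which $\mathcal E_3$ supplies. ∎

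### B.2 Passing all checks certifies the fit

We first work under the fitted network. Let $U\subseteq[n]$ be closed under taking $H$-ancestors. Let $Q$ be the law of $(X_v)_{v\in U}$ in which each $X_v$ has conditional mean $g_v$. Since $\|g_v\|\le1-2/m$, inequality (2) also holds under $Q$. Put $C_2=(1+m^{2d})^{4^d}$.

**Lemma 4.** Let $F$ be a function of a set $S\subseteq U$ with $|S|\le2d$. Suppose that
$$|\mathbb E_Q[F\,h\,\xi_A]|\le\tau$$
for every $A\subseteq S$, including $A=\emptyset$, and every $h$ with $\|h\|\le1$ that depends only on strict $H$-ancestors of members of $A$ lying in $S$. Then $\|F\|\le C_2\tau$.

*Proof.* Call a set an antichain if none of its members is a strict $H$-ancestor of another. Write $\mathrm{An}(A)$ for $A$ together with its $H$-ancestors. Distinct antichains have distinct sets $\mathrm{An}(A)$.

Expand $F$ into multilinear monomials. Assign each monomial to the antichain of those of its variables that have no strict descendant in the monomial. This gives
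$$F=\sum_AF_A,\qquad F_A=u_A\prod_{v\in A}X_v.$$
The sum is over antichains in $S$, and $u_A$ depends only on strict ancestors of $A$ in $S$.

Fix $A$ and take $h=\operatorname{sign}(u_A)$. Given their strict ancestors, the members of $A$ are independent under $Q$. The conditional mean of $X_v\xi_v$ is $(1-g_v^2)/2\ge1/m$. Since $u_A$ has at most $2d-|A|$ inputs, (2) gives
$$\mathbb E_Q[F_A\,h\,\xi_A]\ge m^{-|A|}\,\mathbb E_Q|u_A|\ge m^{-2d}\|F_A\|.$$

Next let $A'$ be an antichain such that some $v\in A$ lies outside $\mathrm{An}(A')$. The function $F_{A'}\,h\,\xi_{A\setminus\{v\}}$ involves neither $v$ nor any descendant of $v$. The residual $\xi_v$ has mean zero given the non-descendants of $v$. Hence $\mathbb E_Q[F_{A'}\,h\,\xi_A]=0$.

Combining these two facts with the hypothesis,
$$\|F_A\|\le m^{2d}\Big(\tau+\sum_{A':\ \mathrm{An}(A')\supsetneq\mathrm{An}(A)}\|F_{A'}\|\Big).$$
List the at most $4^d$ antichains by non-increasing $|\mathrm{An}(A)|$. Let $\sigma_t$ be the sum of $\|F_A\|$ over the first $t$ of them. Then $\tau+\sigma_t\le(1+m^{2d})(\tau+\sigma_{t-1})$, and the lemma follows. ∎

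**Lemma 5.** Let $H\subseteq G$. Suppose that $|\mathbb E[h\xi_A]|\le\tau$ for every check in a context, where $\tau\le1/(8C_2^2\sqrt{nm})$. Then $\|\phi_j-g_j\|\le4C_2\tau$ for every $j$.

*Proof.* We use induction along the topological order. Let $U$ be the set of variables preceding $j$. Let $\mathbb P$ be their true law and $Q$ their fitted law.

The KL divergence from a sign with mean $\phi$ to a sign with mean $g$ is at most $(\phi-g)^2/(1-g^2)$. The chain rule and the induction hypothesis give
$$\mathrm{KL}(\mathbb P\,\|\,Q)\le n\,(m/2)\,(4C_2\tau)^2.$$
By Pinsker's inequality, $\|\mathbb P-Q\|_1\le4C_2\tau\sqrt{nm}\le1/(2C_2)$.

The function $F=\phi_j-g_j$ depends on a set $S\subseteq U$ of at most $2d$ variables. For any $A$ and $h$ as in Lemma 4, the pair $(A\cup\{j\},h)$ is a check, and $\mathbb E[Fh\xi_A]=2\,\mathbb E[h\xi_{A\cup\{j\}}]$. Consequently
$$|\mathbb E_Q[Fh\xi_A]|\le2\tau+\|F\|/(2C_2).$$
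Lemma 4 gives $\|F\|\le2C_2\tau+\|F\|/2$, which closes the induction. ∎

The earlier errors enter only through a term proportional to $\|F\|$. This is why they do not accumulate with the depth of the graph.

### B.3 Completing the proof

When the loop ends, every check satisfies $|\mathbb E[h\xi_A]|\le(C_1+2)\varepsilon_i$. By (4), Lemma 5 applies and gives $\|\phi_j-g_j\|=O(\varepsilon_i)$ for every $j$.

By (3), the reward of $do(X_j=x)$ equals $\mathbb E[2R\,\mathbf 1\{X_j=x\}/(1+x\phi_j)]$. Its estimate therefore has error at most
$$m\varepsilon_i+\tfrac12m^2\|\phi_j-g_j\|=O(\varepsilon_i).$$
The estimate for $do()$ has error at most $\varepsilon_i$. So every policy value is estimated to within $O(\max_a\sum_iP_{a,i}\varepsilon_i)$, and the returned policy is suboptimal by at most twice this error.

The choice of $t_i$ gives
$$\varepsilon_i=O\left(\sqrt{\frac{\log(nT)}T}\,\Big(\frac1{\sqrt{q_i^*}}+\sqrt{\frac E{p_+}}\Big)\right).$$
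With (1), this proves the bound on the good event. By Lemma 6 below, the bad event adds at most $3/T$.

If $G$ is known, put $H=G$ and $t_i=\lfloor Tq_i/4\rfloor$, and omit Step 3. Lemma 2 then applies to every variable, and the same calculation has no term $E/p_+$. ∎

## C Bounding the Probability of the Bad Event

**Lemma 6.** For sufficiently large $C_0$, and then sufficiently large $C$, the good event has probability at least $1-3/T$.

*Proof.* For $\mathcal E_1$, it suffices that every assignment to $\min\{s_0,n+1\}$ variables has empirical frequency within $2^{-s_0}\varepsilon_i$ of its probability. By Hoeffding's inequality, a given sample violates this with probability at most
$$2(2n+2)^{s_0}\exp\big(-2\cdot4^{-s_0}C_0\log(nT)\big)\le T^{-2}.$$
By (4), there are $k(n+1)\le T$ samples. So $\mathcal E_1$ fails with probability at most $1/T$.

By the Chernoff bound, $\mathcal E_2$ fails with probability at most $\sum_ie^{-Tq_i/16}$, and $\mathcal E_3$ with probability at most $e^{-Tp_+/16}$. Both are at most $1/T$, by (4) and $q_i\ge p_+/(2k)$. ∎

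## D Lower Bounds

Throughout this appendix $P$ is deterministic. Call a context together with an intervention there an *arm*. Every round samples one arm, and the value of a policy is the mean reward of one arm. We begin with a standard change-of-measure bound.

**Lemma 7.** Consider a reference instance and $D\ge2$ alternatives with the following properties.

1. For each arm, the law of $(X,R)$ differs from its reference law in at most two alternatives. In each, the KL divergence from the reference law to the alternative law is at most $\theta^2$.
2. Alternative $z$ has an arm $w_z$ whose mean exceeds every other mean by at least $\Delta$. The arms $w_z$ are distinct.

If $T\theta^2\le D/16$, then every algorithm has regret at least $\Delta/4$ on some alternative.

*Proof.* Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the whole interaction, and let $\widehat w$ be the returned arm. The chain rule gives $\sum_z\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\le2T\theta^2$. By Pinsker's and Jensen's inequalities,
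$$\frac1D\sum_z\mathbb P_z(\widehat w=w_z)\le\frac1D+\sqrt{\frac{T\theta^2}D}\le\frac34.$$
So on some alternative the algorithm loses at least $\Delta$ with probability at least $1/4$. ∎

For $\theta\le1/2$, the KL divergence between a fair sign and a sign of mean $\pm\theta$ is at most $\theta^2$ in either direction. We use this repeatedly.

### D.1 The instances

Behrend's theorem gives a set $B\subseteq[s]$ of size at least $s\,e^{-O(\sqrt{\log s})}$ in which $b_1+b_2=2b_3$ implies $b_1=b_2=b_3$. Put $\delta=\eta/2$, $q=3s$ and $r=|B|$. Fix $s$, depending only on $\eta$, so large that
$$r\ge q^{1-\delta}\ge2\qquad\text{and}\qquad q^\delta\ge4. \tag{5}$$
The construction also has a height $L\ge1$ and a signal $\theta\in(0,1/2]$.

**Gates.** A gate outputs the product of at most $r$ inputs and an independent noise sign of mean $1/2$. We write "$\approx$" for this operation.

- For $(d,m)=(r,4)$, a gate is a single variable.
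- For $(d,m)=(2,4r)$, a gate is a chain of $r$ variables, the last of which is its output. Each multiplies the previous one, if any, by at most one input and by an independent sign of mean $2^{-1/r}$. This is allowed because $2^{-1/r}\le1-1/(2r)$.

A chain belongs to its output variable and has the same internal order in every context. We may therefore contract chains when checking acyclicity.

**Variables.** There are variables $Y_x$ and $V_x$ for every word $x\in[q]^t$ with $1\le t\le L$, and variables $W_x$ for $x\in[q]^L$. Including the chains, there are at most $10rq^L$ variables.

**Contexts.** Label $k'\le\min\{k,s^L\}$ of the contexts by distinct words $c\in[s]^L$. Within context $c$, for a word $a\in B^t$, abbreviate
$$Y[a]=Y_{c_{\le t}+a},\qquad V[a]=V_{c_{\le t}+2a},\qquad W[a]=W_{c+2a}\quad(t=L).$$
Addition is coordinatewise, and $ab$ denotes $a$ followed by the letter $b$. Set $V[\emptyset]=1$.

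**The reference instance.** In context $c$, the variables $Y[a]$ with $|a|=L$ are independent fair signs. The other mechanisms are
$$
\begin{aligned}
Y[a]&\approx\prod_{b\in B}Y[ab] &&(1\le|a|<L),\\
V[ab]&\approx V[a]\prod_{b'\in B\setminus\{b\}}Y[ab'] &&(0\le|a|<L,\ b\in B),\\
\mathbb E\big[W[a]\mid\text{parents}\big]&=\theta\,Y[a]V[a] &&(|a|=L).
\end{aligned}
$$
The reward has conditional mean $(1+\Pi)/2$, where $\Pi=\prod_{b\in B}Y[b]$.

All variables not used by a context are independent fair signs there. An unlabelled context uses no variables and has a fair reward. A labelled context uses at most $4r^L$ gates and at most $10r^{L+1}\le10rq^L$ edges.

Let $G_0$ be the union of the edges used by all contexts. It is acyclic: list the $Y$ variables by decreasing word length, then the $V$ variables by increasing length, then the $W$ variables.

**The alternatives.** There is one alternative for each label $c$ and each $a\in B^L$. It changes two mechanisms in context $c$:

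- $W[a]$ becomes a fair sign with no parents;
- $Y[a]$ receives conditional mean $\theta\,W[a]V[a]$.

Thus there are $D=k'r^L$ alternatives. In each, every context uses the same number of edges as before.

**Proposition D.1.** In every alternative, the union of the edges used by all contexts is acyclic.

*Proof.* Put $x=c+a$ and $y=c+2a$. The pair $(x,y)$ determines $c=2x-y$, so no other context uses the edge $Y_x\to W_y$. The new union is therefore contained in the graph obtained from $G_0$ by deleting this edge and adding $W_y\to Y_x$ and $V_y\to Y_x$.

A cycle would contain a path in $G_0$ from $Y_x$ to $W_y$ or $V_y$ that avoids the deleted edge. The remaining parents of $W_y$ are $V_y$ and roots of $G_0$ other than $Y_x$. In either case, then, $G_0$ contains a path from $Y_x$ to $V_y$.

Edges between $Y$ variables delete a last letter. Edges between $V$ variables append one. Edges from a $Y$ variable to a $V$ variable preserve length. So the path uses an edge $Y_{x_{\le t}}\to V_{y_{\le t}}$ for some $t$.

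This edge comes from some context $c'$. Hence
$$x_t=c'_t+b',\qquad y_t=c'_t+2b$$
for distinct $b,b'\in B$. But $y_t-x_t=a_t$, so $a_t+b'=2b$. This contradicts the choice of $B$. ∎

**Proposition D.2.** Alternative $(c,a)$ changes the law of $(X,R)$ only for the arms of context $c$ that intervene on $Y[a]$ or $W[a]$. For those arms, the KL divergence from the reference law is at most $\theta^2$.

*Proof.* Write $Y,V,W$ for $Y[a],V[a],W[a]$. In both instances, the factors of $Y$ and $W$ in the joint distribution multiply to $(1+\theta YVW)/4$. All other factors agree. This proves the first claim.

Under $do(Y=y)$, the variable $W$ has no children. Its conditional mean is $\theta yV$ in the reference instance and zero in the alternative.

Under $do(W=w)$, the likelihood ratio of the alternative to the reference instance is $1+\theta wYV$. In the reference instance $YV$ is fair, since $Y$ is a fair root and $V$ is not its descendant.

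In both cases the divergence is at most $\theta^2$. ∎

**Proposition D.3.** In alternative $(c,a)$, the arm $do(W[a]=w)$ of context $c$ has mean $1/2+w\,\theta\,4^{-L}$. Every other arm has mean $1/2$.

*Proof.* In a labelled context of the reference instance, the variables $Y[b]$ for $b\in B$ are generated by $r\ge2$ disjoint subtrees. An atomic intervention leaves at least one subtree untouched. Its output is fair and independent of the other outputs. So $\Pi$ has mean zero, and every reference arm has mean $1/2$.

By Proposition D.2 and its proof, only an intervention on $W[a]$ can have a different mean in the alternative. For that intervention, the likelihood ratio gives
$$\mathbb E\big[\Pi\mid do(W[a]=w)\big]=w\,\theta\,\mathbb E_0\big[\Pi\,Y[a]V[a]\big],$$
where $\mathbb E_0$ is the passive reference law.

Put $Z_t=Y[a_{\le t}]V[a_{\le t}]$. By the gate equations, $Z_1$ is $\Pi$ times the noise of $V[a_{\le1}]$. Likewise, $Z_{t+1}$ is $Z_t$ times the noises of $Y[a_{\le t}]$ and $V[a_{\le t+1}]$. Thus $\Pi Z_L$ is a product of $2L-1$ independent gate noises and has mean $2^{-(2L-1)}$. The claim follows. ∎

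### D.2 Proof of Theorem 2

Constants in this proof depend only on $\eta$.

**The term $k$.** Take a reference instance in which all variables and rewards are independent and fair. For $i\in[k]$ and $x=\pm1$, let alternative $(i,x)$ change the conditional reward mean in context $i$ to $(1+\theta xX_1)/2$. Apply Lemma 7 with $D=2k$, $\theta=\frac14\min\{1,\sqrt{k/T}\}$ and $\Delta=\theta/2$. Some alternative has
$$\mathrm{Regret}_T\ge\tfrac1{32}\min\{1,\sqrt{k/T}\}. \tag{6}$$

**The term $J=\min\{E,nk\}$.** Put $n'=\min\{n,E\}$. Then $E\le(n')^2$ and $J=\min\{E,n'k\}$. If $n'<10rq$, then $J$ is bounded by a constant and (6) already proves the theorem.

Otherwise let $L\ge1$ be the largest integer with $10rq^L\le n'$, and set
$$k'=\min\{k,\ s^L,\ \lfloor E/n'\rfloor\}.$$
The construction uses at most $n$ variables and at most $k'n'\le E$ edges. Pad it with independent fair variables. By Proposition D.1, every alternative belongs to $\mathcal I(n,k,E,d,m)$.

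By (5) and the maximality of $L$,
$$s^L\ge r^L\ge\frac{n'\,n^{-\delta}}{10rq},\qquad 4^{-L}\ge q^{-\delta L}\ge n^{-\delta}.$$
Since $1\le E/n'\le n'$, it follows that $k'=\Omega(n^{-\delta}\min\{k,E/n'\})$. Therefore
$$D=k'r^L=\Omega(n^{-2\delta}J).$$

Distinct alternatives change disjoint sets of arms. By Propositions D.2 and D.3, Lemma 7 applies with $\theta=\frac14\min\{1,\sqrt{D/T}\}$ and $\Delta=\theta\,4^{-L}$. Some alternative has
$$\mathrm{Regret}_T\ge\frac{n^{-\delta}}{16}\min\{1,\sqrt{D/T}\}=\Omega\Big(n^{-\eta}\min\{1,\sqrt{J/T}\}\Big). \tag{7}$$
The larger of (6) and (7) gives the theorem. ∎
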